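# SELLING A STOCK IN PARTS UNDER AN UNKNOWN REGIME-SWITCHING MODEL: A RECURSIVE ALGORITHM AND SHARP WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor has $N$ days to sell a stock or exercise a put. The log price follows a time-homogeneous Markov regime-switching model with at most $m$ hidden regimes, whose transition probabilities and return distributions are arbitrary and unknown. The payoff is zero out of the money, and is nondecreasing and concave in the log moneyness otherwise. We give a recursive rule that sells in parts and, as $N/m\to\infty$, earns at least a fraction $(1-o(1))/(m\ln(N/m))$ of the expected best payoff in hindsight. For undiscounted at-the-money contracts whose payoff rises from zero with finite positive slope, this guarantee is optimal, including its leading constant. For such contracts and $m\ge2$, a price history of any fixed length improves it asymptotically by at most the factor $m/(m-1)$, and thresholds fitted to that history guarantee only $O(N^{-1/2})$. If the model is known, the best guarantee is of order $1/m$.

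## 1. Introduction

Regime-switching models describe a market that moves between a few unobserved states. Zhang [19] studied stop-loss and take-profit thresholds in such a model, and Yin, Liu, and Zhang [18] showed how to tune the thresholds by stochastic approximation. Bao, Belu, Gershon, Liu, Yin, and Zhang [4] applied this method to stocks and American puts, and compared it with moving average and moving maximum rules. Their motivating question is whether a good selling time can be found from closing prices alone, with no knowledge of the model. They end by proposing a study of sales in parts.

Convergence theorems answer this question for a fixed model and an unlimited supply of data. Kohler and Walk [13] give such a theorem for general stationary ergodic returns. An investor, however, has a finite history, and the regime that matters tomorrow may be absent from it. We ask what can be guaranteed for all regime-switching models at once.

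Comparisons with the best payoff in hindsight are called prophet inequalities. For independent payoffs the guaranteed fraction is $1/2$ [14, 17], even with only one sample of each payoff [16]. For random walks and Lévy processes see Klass [11] and Mordecki [15]. The closest work is that of Kleer, van Leeuwaarden, and Noordenbos [12] on sample-based prophet inequalities for random walks. This is our case $m=1$, for which we claim no priority.

AmaniHamedani et al. [2] consider a hidden state with $m$ possible values and a known model. Their state never changes, and they obtain a fraction of order $1/m$ when the payoffs themselves are conditionally independent. For arbitrarily dependent payoffs, the fraction is only of order $1/N$. To our knowledge, no sharp guarantee was available for switching regimes with unknown parameters.

Our results are as follows. The model and the concave payoffs are specified in (A1) and (A2) below.

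1. A recursion that stores two numbers and estimates nothing earns the fraction $(1-o(1))/(m\ln(N/m))$ of the hindsight value as $N/m\to\infty$ (Theorem 3.1). It needs no moment, range, or mixing condition.
2. Consider undiscounted at-the-money contracts whose payoff rises from zero with finite positive slope. No rule without price history has a better leading term. With any fixed amount of history, the same limitation holds with $m-1$ in place of $m$, even in stationary markets (Theorem 3.3). Thresholds fitted to the history guarantee only $O(N^{-1/2})$ when $m\ge2$ (Proposition 4.1).
3. With a known model the logarithm disappears (Theorem 4.2). If the regimes are also observed, the best fraction valid for all models, payoffs, and horizons is asymptotic to $1/m$.

The algorithm sells in proportion to the relative size of each new high. This idea comes from one-way trading [10], where the loss is logarithmic in the range of possible prices. Here that range is unbounded. The main step is to show that the Markov structure limits the sum of the relative increases, even on the rare paths that carry the expected maximum. We do this by rearranging the path in a way that preserves both its law and its maximum.

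Section 2 gives the model and the algorithm. Section 3 proves the matching bounds. Section 4 makes comparisons with threshold and moving maximum rules, and Section 5 describes variants.

## 2. Recursive Algorithms

**2.1. Prices, Payoffs, and Benchmarks.** Let $X_n$ be the log moneyness on day $n$, with $X_0=x$, and let $\alpha_n$ be the regime. We use two conditions.

**(A1)** There are at most $m$ regimes, and $\alpha_0$ has an arbitrary law. Given the past and $\alpha_n=i$, the pair $(X_{n+1}-X_n,\alpha_{n+1})$ has a sub-probability law $Q_i$. With the remaining probability the process is killed, and $X=-\infty$ from then on.

**(A2)** The payoff per share is $Z_n=g(X_n)$. The function $g$ vanishes on $[-\infty,0)$. On $[0,\infty)$ it is nonnegative, continuous, nondecreasing, and concave.

For a stock with price $S_n$, take $X_n=\ln(S_n/S_0)$ and $g(y)=y^+$, or a concave utility of this gain. For a put with unit strike, take $X_n=-\ln S_n$ and $g(y)=(1-e^{-y})^+$. A discount factor $\beta$ is represented by independent killing with probability $1-\beta$ each day.

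A *rule* sells fractions $\pi_0,\dots,\pi_N\ge0$ whose sum is at most one. The fraction $\pi_n$ may depend on the prices up to day $n$ and on private randomization. Its return is
$$R=E\sum_{n\le N}\pi_nZ_n.$$
Selling everything on day $n$ with probability $\pi_n$ gives the same return, so the results also apply to an indivisible position.

We use three benchmarks $T\le V\le H$, with the convention $Z_\infty=0$.

- $T$ is the supremum over $\theta\ge0$ of the return from selling on the first day $n\le N$ with $X_n\ge\theta$.
- $V$ is the optimal stopping value for an investor who knows the model and sees the regimes.
- $H=EZ^*$ is the hindsight value, where $Z^*=\sup_{n\le N}Z_n$. With discounting, $H$ is at least the expected maximum of the discounted payoff.

The horizon is finite in Sections 2.2 and 3. In Section 4 we also allow $N=\infty$.

Call day $n\le N$ a *record* if $X_n\ge0$ and $X_n>X_k$ for every $k<n$. The running maximum of the payoff can increase only at records.

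**2.2. An Algorithm for Selling in Parts.** Fix $L>0$ and put $G_{-1}=U_{-1}=0$. With $0/0=0$, compute
$$
\begin{aligned}
G_n&=\max(G_{n-1},Z_n),\\
U_n&=U_{n-1}+\frac{G_n-G_{n-1}}{G_n},\\
\pi_n&=\frac{\min(U_n,L)-\min(U_{n-1},L)}{L}.
\end{aligned}\tag{1}
$$
As long as $U_n\le L$, we have $\pi_nZ_n=(G_n-G_{n-1})/L$. Hence
$$\sum_{n\le N}\pi_nZ_n=\frac{Z^*}{L}\qquad\text{on }\{U_N\le L\}.\tag{2}$$
To use (2), we must bound $U_N$ under the law weighted by $Z^*$. A bound under the original law would not suffice, since most of $H$ may come from an event of arbitrarily small probability.

## 3. Regimes, Horizon, and Worst-Case Rates

**3.1. The Guarantee of the Algorithm.** For $m\le N<\infty$, put
$$A=m\ln(eN/m),\qquad L=A+A^{2/3}+m+1.$$

**THEOREM 3.1.** *Assume* (A1) *and* (A2). *With this choice of $L$, algorithm* (1) *satisfies*
$$R\ \ge\ \frac{H}{L(1+A^{-1/3})}\ \ge\ \frac{H}{8m\ln(eN/m)}.$$

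We first describe the rearrangement. If there is no record, then $Z^*=0$. Otherwise, condition on the path up to the first record $\rho$, and put $j_0=\alpha_\rho$.

To each pair of consecutive records attach a *block* $(t,h,j)$. Here $t$ is the time between them, $h>0$ is the increase of $X$, and $j$ is the regime at the later record. The block is *issued* by the regime at the earlier record. For each regime $i$, list in order the $n_i$ blocks that it issues. Call the collection of lists the *array*. Note that $\sum_in_i\le N$.

The next lemma uses the last-exit argument from the enumeration of Euler circuits [1]. See also [9] for the related partial exchangeability of Markov chains.

**LEMMA 3.2.** *In each nonempty list, keep the last entry in place and permute the others uniformly at random, independently for different lists. The resulting array has the same law as the original array.*

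*Proof.* An array is read as follows. Start in regime $j_0$, take the first unread entry in the list of the current regime, and move to the regime that this entry names. Halt when the current list has no unread entry. Call the array *admissible* if every entry is read. Admissible arrays correspond bijectively to sequences of blocks.

Suppose that an admissible array ends in regime $j_*$. If $d_i$ entries name regime $i$, then
$$d_i+1_{\{i=j_0\}}=n_i+1_{\{i=j_*\}}.\tag{3}$$
Permute the entries as in the statement and read the new array. Halting in regime $i$ requires $n_i+1$ visits to $i$. By (3), the reading therefore halts in $j_*$, whose list is finished. Equation (3) also shows that if list $i$ is finished at the end, then every entry naming $i$ has been read.

Suppose that some list is unfinished. Among the unfinished lists, choose the one whose last entry came latest in the original reading. That entry is now unread, so the regime $j$ that it names also has an unfinished list. In particular $j\ne j_*$. The original reading thus continued from $j$ after that entry, and the last entry of list $j$ came later still. This contradiction shows that the permutations preserve admissibility and the final regime.

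Let $\Gamma_i$ be the possibly defective law of the block issued from regime $i$ when there is no deadline. Let $q_j(t)$ be the probability that a record in regime $j$ is followed by no further record within $t$ days, and set $q_j(t)=0$ for $t<0$. By the strong Markov property, on arrays with list lengths $(n_i)$ the law of the array has density
$$1_{\{\text{admissible}\}}\;q_{j_*}\Big(N-\rho-\sum_{\text{blocks}}t\Big)$$
with respect to $\bigotimes_i\Gamma_i^{\otimes n_i}$. The density and the product measure are both invariant under the permutations. □

*Proof of Theorem 3.1.* For $y\ge0$ and $h>0$, concavity and $g(0)\ge0$ give
$$\frac{g(y+h)-g(y)}{g(y+h)}\le\frac{h}{y+h}.$$
Let $h_{i,l}$ be the height of entry $l$ in list $i$. The level $y$ from which that block starts is at least $h_{i,1}+\dots+h_{i,l-1}$. The first record and the last entry of each list contribute at most one each to $U_N$. Consequently,
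$$U_N\le m+1+W,\qquad W=\sum_i\sum_{l=1}^{n_i-1}w_{i,l},\qquad w_{i,l}=\frac{h_{i,l}}{h_{i,1}+\dots+h_{i,l}}.\tag{4}$$

The maximum $Z^*=g(X_\rho+\sum_{i,l}h_{i,l})$ is unchanged by the permutations. By Lemma 3.2, we may find the joint law of $(Z^*,W)$ by first fixing an array and then permuting it at random.

Reveal each permuted list from the back. Given the entries after position $l$, entry $l$ is uniform among the $l$ entries that remain. Thus $w_{i,l}$ has conditional mean $1/l$. Since $0\le w_{i,l}\le1$, its conditional variance is at most $1/l$. The variables $w_{i,l}-1/l$ are martingale differences in this order.

Suppose that $k\ge1$ lists are nonempty, since otherwise $W=0$. Then the conditional mean and variance of $W$ are both at most
$$\sum_{i:\,n_i\ge1}(1+\ln n_i)\le k\big(1+\ln(N/k)\big)\le A.$$
By Cantelli's inequality, the conditional probability of $\{W\le A+A^{2/3}\}$ is at least $1/(1+A^{-1/3})$. This holds for every array, and the array determines $Z^*$. Hence (4) gives
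$$E[Z^*;\,U_N\le L]\ge\frac{H}{1+A^{-1/3}}.\tag{5}$$
The first assertion follows from (2). The second follows from $A\ge m\ge1$, which implies $L\le4A$. □

**3.2. Limits on Every Algorithm.** We add one condition.

**(A3)** $x=0$, $g(0)=0$, and $0<g'(0+)<\infty$.

This covers the log gain on a newly bought stock and the at-the-money put. Write
$$\lambda=\ln(N/m),\qquad B=\lambda-\ln\lambda-4.$$

**THEOREM 3.3.** *Assume* (A2), (A3), *and $\lambda\ge6$. All models below satisfy* (A1) *without killing.*

(a) *If a rule satisfies $R\ge cH$ in every model, then $c\le1/(mB)$.*

(b) *Let $m\ge2$ and $K<\infty$, and let the rule also see the $K$ returns up to day $0$. If $R\ge cH$ in every stationary model with an irreducible regime chain, then $c\le1/((m-1)B)$.*

(c) *If only $R\ge cT$ is required, the bounds in* (a) *and* (b) *hold after multiplication by $e$.*

*Proof.* Normalize $g'(0+)=1$. Put $r=m$ in case (a) and $r=m-1$ in case (b). For small $\delta>0$, set
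$$s=\lambda m/N,\qquad h_i=\delta^{r+1-i},\qquad \kappa=g(N\delta)/(N\delta).$$
Then $\kappa y\le g(y)\le y$ on $[0,N\delta]$, and $\kappa\to1$ as $\delta\to0$.

(i) *The models.* For $1\le i\le r$ and $0<z\le1$, define model $(i,z)$ as follows, with $p=(1-s)z$.

- From a regime $l$ with $1\le l<i$, the chain stays with probability $1-s$ and return $h_l$. Otherwise it moves to $l+1$ with return $h_{l+1}$.
- From regime $i$, it stays with probability $p$ and return $h_i$. Otherwise there is a *crash*, with return $-N\delta$.

After a crash during days $1,\dots,N$, the payoff remains zero up to day $N$.

In case (a), day $0$ is the first day of regime $1$, and a crash leaves the regime unchanged. Let $\nu_{i,z}$ be the law of the path, and put $b=1$.

In case (b), a crash leads to an additional regime $0$. From there the chain moves to regime $1$ with probability $\varepsilon$ and return $h_1$, and otherwise stays with return zero. Take the stationary version of this model.

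The probability that two excursions from regime $0$ meet the observed days is $O(\varepsilon^2)$, and the payoffs are bounded. Thus expected payoffs divided by $\varepsilon$ converge, as $\varepsilon\to0$, to integrals against a measure $\nu_{i,z}$. Under this measure there is a single excursion, whose first day is distributed by counting measure on the integers. Its mean duration is at most $m/s$, so the excursions that meet $[1,N]$ have mass at most
$$b=N+m/s=N(1+1/\lambda).$$
The assumed inequalities pass to this limit. From now on, $R$, $H$, and $T$ are computed under $\nu_{i,z}$ in both cases.

(ii) *The return of the rule.* Use $\nu=\nu_{r,1}$ as a reference measure, and count the days of a regime only before the crash. Let $v_{i,k}$ be the $\nu$-integral of the fraction sold on the $k$th day of regime $i$, on the event that this day lies in $[1,N]$. Then
$$\sum_{i,k}v_{i,k}\le b.\tag{6}$$
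On paths observed up to that day, $\nu_{i,z}$ has density $z^{k-1}$ with respect to $\nu$. The payoff on that day is at most $(k+N\delta)h_i$. Before regime $i$ begins, it is at most $N\delta h_i$. Therefore, in model $(i,z)$,
$$R\le h_i\Big(N\delta b+\sum_{k\ge1}k\,v_{i,k}z^{k-1}\Big).\tag{7}$$

(iii) *The benchmarks.* The event that regime $i$ begins on a day in $[0,N-1/s]$ has measure at least
$$\gamma=b(1-2/\lambda).$$
In case (a), this follows from Markov's inequality, because
$$\frac{(m-1)/s}{N-1/s}\le\frac{m}{sN}=\frac1\lambda.$$
In case (b), the measure is at least $N-1/s\ge N(1-1/\lambda)\ge\gamma$.

If regime $i$ then lasts $k\le1/s$ further days, $X$ reaches $kh_i$. It follows that
$$H\ge\kappa\gamma h_i\sum_{1\le k\le1/s}p^k,\qquad T\ge\kappa\gamma h_i\max_{1\le k\le1/s}kp^k\ge\frac{\kappa\gamma h_i\,p}{e(1-p)}.\tag{8}$$
For the last inequality take $k=\lfloor1/(1-p)\rfloor$, for which $k(1-p)p^{k-1}\ge(k/(k+1))^k\ge1/e$.

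(iv) *Averaging.* We have $\int_0^1kz^{k-1}dz=1$ and
$$\int_0^1\sum_{1\le k\le1/s}p^k\,dz\ \ge\sum_{1\le k\le1/s}\frac{1-ks}{k+1}\ \ge\ \ln(1/s)-2.$$
Insert (7) and (8) into $R\ge cH$. Divide by $h_i$, integrate over $z$, and sum over $i$. By (6),
$$b(1+rN\delta)\ge c\,\kappa\gamma r\big(\ln(1/s)-2\big).$$
Let $\delta\to0$. Since $\ln(1/s)=\lambda-\ln\lambda$, we obtain
$$1\ge cr(1-2/\lambda)(\lambda-\ln\lambda-2)\ge crB.$$
This proves (a) and (b). For (c), use the second bound in (8) together with
$$\int_0^1\frac{p}{1-p}\,dz=\frac{\ln(1/s)}{1-s}-1\ge\ln(1/s)-2.\qquad\square$$

**COROLLARY 3.4.** *Assume* (A2) *and* (A3). *Let $c(N,m)$ be the supremum of the fractions of $H$ that a rule without price history can guarantee over all models satisfying* (A1) *without killing. Then, uniformly in $m$,*
$$c(N,m)=\frac{1+o(1)}{m\ln(N/m)}\qquad\text{as }N/m\to\infty,$$
*and algorithm* (1) *attains this rate.*

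*Proof.* Both $L(1+A^{-1/3})$ and $mB$ equal $(1+o(1))m\ln(N/m)$, uniformly in $m$. □

## 4. Comparisons

**4.1. Thresholds Fitted to Past Prices.** The liquidation method of [4] uses data to choose $\theta^1,\theta^2\ge0$, and sells when $X$ leaves $(-\theta^1,\theta^2)$. We also allow it to sell on day $N$ if no exit has occurred.

**PROPOSITION 4.1.** *Assume* (A2), (A3), *and $4\le N<\infty$. Suppose that the thresholds are chosen on day $0$ from the last $K<\infty$ returns, by any possibly randomized method. Then there is a stationary two-regime model without killing in which $T>0$ and $R\le50N^{-1/2}T$.*

*Proof.* Consider the law of $\theta^2$ when all past returns are zero. The intervals $(N^{-j},N^{1-j}]$ are disjoint. Hence there are arbitrarily small $h>0$ with $P(h<\theta^2\le Nh)\le1/N$.

Use the stationary construction above with $r=z=1$, $\delta=h$, and $1/s=\lfloor\sqrt N\rfloor$, and pass to the measure $\nu$. Excursions that begin by day $0$ contribute at most $h/s^2\le Nh$ to $R$.

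Excursions that begin in $[1,N]$ have total mass $N$ and are preceded by zero returns. Their contribution is at most $Nh$ if $\theta^2\le h$, and at most $N^2h$ if $h<\theta^2\le Nh$. If $\theta^2>Nh$, only a sale on day $N$ can pay, and the contribution is at most
$$\sum_{k\ge1}kh(1-s)^{k-1}=h/s^2\le Nh.$$
Altogether, $R\le3Nh$.

On the other hand, the threshold $h/s$ gives
$$T\ge\kappa(N-1/s)(h/s)(1-s)^{1/s}\ge\kappa hN^{3/2}/16.$$
Choose $h$ so that $\kappa>0.96$, and then take $\varepsilon$ small. □

**4.2. Rules That Know the Model.** The next result shows that the logarithm in Corollary 3.4 is the cost of not knowing the parameters. The factor $m$ remains even when they are known. The proofs adapt the classical threshold argument for prophet inequalities [17].

**THEOREM 4.2.** *Assume* (A1), (A2), $N\le\infty$, *and $H<\infty$.*

(a) *There is a deterministic nonincreasing boundary such that selling at the first record beyond it earns at least $H/(4m+1)$. This rule does not observe the regime. If $N=\infty$, the boundary is constant and $H\le(4m+1)T$.*

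(b) *We have $H\le(m+\ln m+3)V$. No constant smaller than $m$ is valid for all models, payoffs, and horizons.*

*Proof.* (a) The payoff at the first record is collected by the threshold $0$. The rest of $Z^*$ is $\sum_iY_i$, where $Y_i$ is the total increase of the payoff over the blocks issued by regime $i$. It suffices to find, for each $i$, a rule of the stated form that earns $EY_i/4$.

Given a record at time $n$, level $y$, and regime $i$, let $a(n,y)$ be the expected part of $Y_i$ still to come. By homogeneity and concavity, $a$ is nonincreasing in both variables. At a record $(n,y)$ in any other regime, the expected remainder is also at most $a(n,y)$. This follows by conditioning at the next record in regime $i$.

Let $\sigma$ be the first record in regime $i$. Put $a^*=a(\sigma,X_\sigma)$, with $a^*=0$ if $\sigma=\infty$. Then $Ea^*=EY_i$. Let $\tau$ be the first record with $2Z_\tau\ge a(\tau,X_\tau)$.

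On $\{\tau=\infty\}$ we have $Y_i\le a^*/2$. On $\{\tau<\infty\}$,
$$E[Y_i\mid\mathcal F_\tau]\le Z_\tau1_{\{\sigma<\tau\}}+a(\tau,X_\tau)\le2Z_\tau+\tfrac12a^*1_{\{\sigma<\tau\}},$$
where $(\mathcal F_n)$ is the filtration of $(X,\alpha)$. Hence $EY_i\le2EZ_\tau+EY_i/2$, as required.

The set $\{y\ge0:2g(y)\ge a(n,y)\}$ is a possibly empty half-line that grows with $n$. It does not depend on $n$ when $N=\infty$. By Fatou's lemma, first entrance into an open half-line also earns at most $T$.

(b) At a record $n$, put $\mu_n=E[Z^*\mid\mathcal F_n]-Z_n$. Call a record an *upgrade* if its value of $\mu$ exceeds the values at all earlier records. The first record is an upgrade. Along the records in any one regime, $\mu$ is nonincreasing. Thus there are at most $m$ upgrades.

Put $D_0=2$ and $D_{d+1}=D_d^2/(D_d-1)$. We show by backward induction on $j$ that, from the $j$th upgrade $n$, one can earn $(Z_n+\mu_n)/D_{m-j+1}$ in conditional expectation.

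Let $D=D_{m-j}$ and $\theta=\mu_n/D$. Starting with $n$ itself, wait for a record that is a later upgrade or has payoff at least $\theta$. At a later upgrade, continue with the rule given by induction; this case cannot occur when $j=m$. Otherwise sell. At such a sale,
$$Z+\mu\le Z+D\theta\le\theta+DZ.$$
If no such record occurs, then $Z^*\le\theta$. The conditional return $R'$ of the rule therefore satisfies
$$Z_n+\mu_n\le\theta+DR'.$$
Since $\theta\le(Z_n+\mu_n)/D$, the induction step follows. Conditioning at the first record gives $H\le D_mV$.

We have $D_1=4$ and $D_{d+1}=D_d+1+1/(D_d-1)$. Thus $D_d\ge d+3$ for $d\ge1$, and $D_m\le m+3+\ln m$.

For the lower bound, take $g(y)=y^+$, $x=0$, and $N=m$, and use a new regime for each step. On day $n$, a surviving process moves to $\varepsilon^{-n}$ with probability $\varepsilon$ and is killed otherwise. Then $Z_1,\dots,Z_m$ is a martingale with mean one. Hence $V=1$, while $H=m-(m-1)\varepsilon$. □

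For the continuous-time model discussed in [4, 19], the constant for thresholds can be found exactly.

**PROPOSITION 4.3.** *Let $X$ be a Brownian motion started at $0$, whose drift and positive volatility are modulated by an independent Markov chain with $m$ states. Assume an infinite horizon, killing at a constant positive rate,* (A2), *and $g(0)=0$. Then $H\le emT$, and the constant $em$ is best possible.*

*Proof.* The regime at the first passage of level $\theta$, viewed as a process in $\theta$, is a transient Markov chain with lifetime $M=\sup X$ [3]. Its total time $M_i$ in state $i$ is positive with some probability $p_i$, and is then exponential with some mean $a_i$. Subadditivity and Jensen's inequality give
$$H\le\sum_iEg(M_i)\le\sum_ip_ig(a_i).$$
The threshold $a_i$ earns at least $g(a_i)P(M_i\ge a_i)=p_ig(a_i)/e$, which proves the inequality.

For sharpness, take $g(y)=y^+$ and no switching. Choose regime $i$ with probability $C\delta^i$, and choose its coefficients so that $M$ has mean $\delta^{-i}$. Then $H=Cm$, whereas
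$$T/C=\sup_\theta\sum_i\theta\delta^ie^{-\theta\delta^i}\longrightarrow 1/e\qquad(\delta\to0).\qquad\square$$

**4.3. A Moving Maximum Rule for One Regime.** The restriction $m\ge2$ in Theorem 3.3(b) is essential. Let the returns be i.i.d., and let $M'$ be the largest partial sum, including zero, in a window of past returns. Wait until $X\ge0$, and then sell when the further gain reaches $M'$. A fair coin, tossed once, decides whether equality counts.

Assume (A3) and no killing, and use a window of $N$ days. Put $M=\max_{n\le N}X_n$. The rule sells with probability $1/2$. At the sale it receives at least $g(M')$, and the expected further increase of the maximal payoff is at most $H$. Therefore
$$2R\ge E\min(g(M),g(M')),\qquad 2R\ge E\max(g(M),g(M'))-H.$$
Adding these gives $R\ge H/4$; see [12] for the sample-based theory of random walks.

For perpetual contracts there is also an exact comparison with $V$. It combines the ladder representation of the payoff [6, 7] with the Bulow–Klemperer argument from auction theory [5, 8].

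**PROPOSITION 4.4.** *Assume* (A2), *i.i.d. returns, $N=\infty$, a discount factor $\beta\in(0,1)$, and $H<\infty$. Draw the window length $\zeta$ independently, with $P(\zeta\ge n)=\beta^n$. Then the moving maximum rule satisfies $R\ge V/2$. For $g(y)=y^+$ and $x>0$, no rule using a fixed or independently drawn finite number of past returns guarantees a larger fraction.*

*Proof.* The payoff is zero until $X\ge0$, so it suffices to treat $x\ge0$. Let $M$ be the maximum of the killed walk started at zero. Its first strict ascent has height $h$ and occurs with probability $p\le\beta$. For $y\ge0$, define
$$f(y)=\frac{g(y)-E[g(y+h);\ \text{an ascent occurs}]}{1-p}.$$
By (A2), $f$ is nondecreasing. Summing over the index of the last ascent gives a telescoping series, so $g(y)=Ef(y+M)$.

At any stopping time with $X\ge0$, the payoff is thus the conditional mean of $f$ at the subsequent maximum. It follows that $V\le Ef(x+M)^+$. Our rule stops at a running maximum, and $M'$ is an independent copy of $M$. Symmetry and Jensen's inequality give
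$$2R=E\max\big(f(x+M),f(x+M')\big)\ge E\max\big(f(x+M),g(x)\big)\ge V.$$

For optimality, first let every return equal $-2x$. Then $R/V$ is the expected fraction $q$ sold on day $0$. Next replace each return by $\varepsilon^{-2}$ with probability $\varepsilon$. As $\varepsilon\to0$, the history is unchanged with probability tending to one, while $V\to\infty$. Hence $R\le x+(1-q+o(1))V$. The guarantee is at most $\min(q,1-q)\le1/2$. □

## 5. Further Remarks

**5.1. Unknown Number of Regimes and Unknown Horizon.** Replace the last line of (1) by
$$\pi_n=\int_{U_{n-1}}^{U_n}\psi(u)\,du,\qquad\psi(u)=\frac1{(e+u)\ln^2(e+u)}.$$
The function $\psi$ is decreasing and has integral one, so the proceeds are at least $Z^*\psi(U_N)$. By (5), $R\ge\tfrac12\psi(4A)H$ for all $m\le N<\infty$ simultaneously. This rule has no tuning parameter and loses only a further factor $O(\ln^2(e+A))$.

**5.2. Payoffs Linear in the Price.** The payoff $(e^{X_n}-1)^+$ does not satisfy (A2). Suppose that the discounted price is a supermartingale in every regime, so that $\widetilde Q_i(dy,j)=e^yQ_i(dy,j)$ is a sub-probability. For every rule,
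$$E\sum_n\pi_n(e^{X_n}-1)^+=e^x\,\widetilde E\sum_n\pi_n(1-e^{-X_n})^+.$$
Run (1) with $g(y)=(1-e^{-y})^+$ and apply Theorem 3.1 to $\widetilde Q$. Its guarantee then holds for the original payoff, with $V$ in place of $H$.

**5.3. Concluding Remarks.** Under (A1)–(A3) without discounting, the best fraction of the hindsight value that can be guaranteed with no knowledge of the parameters and no price history is asymptotic to $1/(m\ln(N/m))$. Selling in parts attains it. These are worst-case statements, and they are consistent with the convergence of stochastic approximation in a fixed ergodic market.

We have not determined whether a long history from a stationary market actually reduces the factor $m$ to $m-1$. The exact constants in Theorem 4.2 also remain open. Finally, Lemma 3.2 relies on the Markov property, and we do not know whether a bound of order $m\ln N$ holds for an arbitrary regime sequence chosen independently of the noise.
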